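# Unconditional Separations between Models and Value Functions for Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation for the success of model-based reinforcement learning (RL) is that the rules of an environment can be far simpler than its optimal $Q$-function. Existing proofs of such a gap either restrict the $Q$-function to constant depth or rest on unproved complexity assumptions. We remove both restrictions for MDPs with real-valued states and actions. First, we give an explicit MDP of horizon $H$ whose model is a constant-depth network of size $\mathrm{polylog}(H)$. Every network of size at most $c2^{H/2}$, with any depth and any real weights, predicts its $Q^*$ essentially no better than a constant, and loses almost half of the optimal return when used as a policy. Second, we characterize what small models can express. On Boolean start states, the optimal values of uniform polynomial-size piecewise linear models decide exactly the languages with exponential-time Arthur–Merlin proofs. Consequently, there are constant-depth models whose $Q^*$ cannot be approximated by any polynomial-size Boolean circuit family.

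## 1 Introduction

An RL algorithm must decide what to represent. Model-based methods fit the transition and reward functions, and model-free methods fit a value function or a policy. In practice all of these are neural networks. It is therefore natural to ask whether a small network for the model implies a small network for the optimal $Q$-function.

Zhu, Huang and Russell (2024) studied this question through circuit complexity. Their Majority MDPs have models in $\mathbf{AC}^0$ and optimal values outside $\mathbf{AC}^0$. Their experiments suggest a similar gap for neural networks in continuous control, and they ask whether the separation extends to $\mathbf{AC}^k$ for $k\ge1$.

The known theory does not establish this gap for deep networks. The hard part of a Majority MDP is a count of bits, which one neuron computes. Dong et al. (2020) construct value functions with exponentially many linear pieces, but such a count cannot exclude networks of size $O(H)$ once depth is free. Allender et al. (2002) and Feng and Zhong (2024) obtain stronger conclusions from complexity assumptions. For Boolean states and polynomial horizon, optimal values can be approximated in polynomial space. An unconditional result there would prove $\mathbf{PSPACE}\not\subseteq\mathbf{AC}^k$ for nonuniform circuits, a long-standing open problem.

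We show that this obstacle does not apply to continuous control. The agent can make a claim by choosing a real action, and the noise can test that claim. A small model thereby certifies computations whose length is exponential in the horizon. Our contributions are as follows.

- **An exponential separation at every depth.** We give a system of dimension $O(\log H)$, linear with random coefficients after two initial steps, whose $Q^*$ needs networks of size $2^{\Omega(H)}$. The bound holds for constant mean squared error and also for policies (Theorem 3.6).
- **An exact characterization.** The languages decided by optimal values of uniform piecewise linear models are precisely those in $\mathbf{AMEXP}$ (Theorem 3.7).
- **Lower bounds against general circuits.** There are constant-depth models whose approximate $Q^*$ on Boolean start states is outside $\mathbf{P}/\mathrm{poly}$, and hence outside every $\mathbf{AC}^k$. Exactly optimal actions can require exponential size (Theorem 3.8).

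Networks here operate on exact real numbers, and our optimal trajectories use numbers with exponentially many digits. We do not settle the question of Zhu et al. for MDPs whose states are all Boolean. Proposition 3.9 shows that dropping any one of our main ingredients would require a new circuit lower bound for $\mathbf{NEXP}$.

### 1.1 Related work

**Model-based and model-free representations.** The works above are the closest in aim. Recent work on value models for language models still relies on the conditional results of Feng and Zhong (Shan et al., 2026). To our knowledge, no unconditional superpolynomial gap between an MDP's model and its optimal value was known for networks of unrestricted depth.

**Approximation error.** Small networks do approximate values in optimal stopping (Gonon, 2022) and in certain MDPs with finitely many actions (Jentzen et al., 2025). Vardi et al. (2021) identify complexity barriers to lower bounds for Lipschitz targets. We count oscillations as Telgarsky (2016) does, and bound them in the manner of Goldberg and Jerrum (1995) and Karpinski and Macintyre (1997).

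**Interactive proofs.** The view of planning as a game against nature is due to Papadimitriou (1985). Fischer and Rabin (1974) showed that short formulas about real addition can describe exponentially long computations. The closest technical precedent is Ivanov and de Rougemont (1999). They show that an additive verifier, helped by a prover who sends real numbers, can exceed parallel polynomial time over the reals. The phenomenon behind Theorem 3.6, that such a verifier can reach exponentially distant digits of a real number, is theirs. We obtain it with a linear system of logarithmic dimension and a linear number of steps, and derive average-case bounds. Our folding step borrows the halving idea of Pietrzak (2019) and the random subset sums of Block et al. (2021). Theorems 3.7 and 3.8 use neither real inputs nor real constants, and depend on real-valued noise.

**Circuit complexity.** We use the lower bound of Buhrman, Fortnow and Thierauf (1998) and the diagonalization of Kannan (1982). Combining expander walks with proofs of proximity follows Drucker (2011). Our discretization extends the method of Ferrante and Rackoff (1975) to expectations.

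### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\mathbb 1(\cdot)$ is the indicator function. The $k$-fold iterate of $g$ is $g^{(k)}$. Logarithms in bounds have base two. A single point counts as an interval.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP of horizon $H$ has real vectors $s_1,\dots,s_H$ as states. At step $h<H$ the agent chooses an action $a_h$. Fresh noise $w_h$ is then drawn, and
$$s_{h+1}=\mathbb T_h(s_h,a_h,w_h).$$
Each action coordinate ranges over $\{0,1\}$ or over $[-1,1]$. The noise coordinates are independent, and each is a fair bit or uniform on $[0,1]$. The only reward is $r(s_H)\in[0,1]$. We call $(\mathbb T_1,\dots,\mathbb T_{H-1},r)$ the *model*.

A policy chooses each action as a Borel, possibly randomized, function of the past. We let it see past noise, which does not affect optimal values because the process is Markov. We write $V^*(s)$ for the supremum of the expected reward from $s_1=s$, and $Q^*(s,a)$ for the same supremum with $a_1=a$.

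### 2.2 Function approximation

**Definition 2.1 (Networks).** A *network* is an acyclic graph of gates acting on real numbers. Its *size* is the number of gates, and its *depth* is the length of its longest path.

- A *ReLU network* has gates $z\mapsto z_+$ and affine gates with arbitrary fan-in and real weights.
- A *piecewise linear network* may also have threshold gates $z\mapsto\mathbb 1(z\ge0)$.
- An *algebraic network* may in addition have products and quotients of two values, and square roots.
- A *general network* may in addition have $\exp$ and $\ln$.

Every gate must be defined on every input under consideration.

General networks include sigmoid and tanh units, softmax attention, layer normalization and unrolled recurrent computations. They do not include periodic activations.

### 2.3 Circuit complexity

Boolean circuits have AND, OR and NOT gates of unbounded fan-in, and their size is the number of vertices. The class $\mathbf P/\mathrm{poly}$ consists of the languages with polynomial-size circuits. It contains every $\mathbf{AC}^k$. Polynomial-size circuits simulate any architecture that has polynomially many parameter bits and can be evaluated in polynomial time.

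**Definition 2.2 (Uniform family).** A *uniform family* is a sequence of MDPs $\mathcal M_n$ with start states $x\in\{0,1\}^n$ and first action $b\in\{0,1\}$. Its models are piecewise linear networks with rational weights, and an algorithm prints the whole description of $\mathcal M_n$ in time $\mathrm{poly}(n)$. In particular, the horizon and all dimensions are polynomial. The family *decides* a language $L$ if
$$x\in L\ \Rightarrow\ Q^*(x,1)\ge0.9,\qquad x\notin L\ \Rightarrow\ Q^*(x,1)\le0.1 .$$
The family is *shallow* if its transitions are ReLU networks of constant depth, and its reward is one threshold gate applied to such a network.

**Definition 2.3 ($\mathbf{AMEXP}$).** A language $L$ is in $\mathbf{AMEXP}$ if there are a polynomial $\lambda$ and a polynomial-time predicate $P$ with the following property. For $N=2^{\lambda(|x|)}$, the set
$$S_x=\{\rho\in\{0,1\}^N:\ P(x,\rho,z)\text{ holds for some }z\in\{0,1\}^N\}$$
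has density at least $2/3$ if $x\in L$, and at most $1/3$ otherwise.

This class contains exponential-time Merlin–Arthur, for which the next result was proved.

**Proposition 2.4 (Buhrman, Fortnow and Thierauf, 1998).** $\mathbf{AMEXP}\not\subseteq\mathbf P/\mathrm{poly}$.

## 3 Theoretical Results

Section 3.1 treats exact representation in a convex problem. Section 3.2 proves hardness of approximation, and Section 3.3 turns to Boolean start states.

### 3.1 Warm up example

**Definition 3.1 (Midpoint MDP).** A state is a pair $(p,q)$ of points of $[-1,1]^2$, and an action is a point $a\in[-1,1]^2$. The next state is $(p,a)$ or $(a,q)$, each with probability $1/2$. The final reward is
$$r\big((x,v),(x',v')\big)=1-\tfrac16\max\{0,\ -x',\ x'-2x,\ x'-2+2x,\ 4v-x'-v'\}.$$

The model is a fixed ReLU network (see Claim B.1). Its dynamics are linear for each outcome of the coin and its reward is concave, so planning is a stochastic linear program.

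**Proposition 3.2.** Any algebraic network that computes $V^*$ for the Midpoint MDP of horizon $H$ has size $\Omega(2^H)$.

*Proof.* Put $T=2^{H-1}$. The value functions are continuous, so optimal actions exist. A state $(p,q)$ has value one exactly when some action $a$ gives both successors value one. By induction, $V^*(p,q)=1$ if and only if there is a chain $p=p_0,p_1,\dots,p_T=q$ with $r(p_{j-1},p_j)=1$ for all $j$.

Let $g(x)=\min\{2x,2-2x\}$, $\phi(x)=x(1-x)$ and $\psi(x)=x+\phi(x)$. On $[0,1]$, the function $\psi$ is strictly increasing and $4\phi=\psi\circ g$. This identity underlies the squaring network of Yarotsky (2017).

Take $p=(x,\phi(x))$ with $x\in[0,1]$, and $q=(0,0)$. In a chain $p_j=(x_j,v_j)$ we have $0\le x_j\le g(x_{j-1})\le1$ and $4v_{j-1}\le x_j+v_j$. The numbers $e_j=v_j-\phi(x_j)$ therefore satisfy
$$4e_{j-1}\le e_j+\psi(x_j)-\psi(g(x_{j-1}))\le e_j .$$
Since $e_0=0$, all $e_j$ are nonnegative. Since $e_T=0$, all are zero. Hence $x_j=g(x_{j-1})$ for every $j$, and $g^{(T)}(x)=0$. Conversely, if $g^{(T)}(x)=0$, then the points $(g^{(j)}(x),\phi(g^{(j)}(x)))$ form a chain.

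Thus $V^*((x,\phi(x)),(0,0))\ge1$ holds exactly at the $2^{T-1}+1$ multiples of $2^{1-T}$ in $[0,1]$. If $V^*$ has an algebraic network of size $s$, Lemma B.2 writes this set as a union of $2^{O(s)}$ intervals. So $s=\Omega(T)$. ∎

This argument says nothing about approximation, since the coins find one bad link of a chain with probability only $1/T$. The next construction keeps a false claim alive with high probability.

### 3.2 A broader family of MDPs

Fix an integer $m\ge2$. Put $\beta=4m$ and $N_k=\beta^{2^k}$, so that $N_{k+1}=N_k^2$.

**Definition 3.3 (Folding step).** A *register* is a vector $\sigma=(t;g_1,\dots,g_m)\in[-1,1]^{3m+1}$, where $g_i=(u_i,v_i,v_i')$. In a *folding step*, the agent chooses $(p_i,p_i',q_i,q_i',z_i)\in[-1,1]^5$ for each $i\in[m]$. This defines the vectors
$$(p_i,\,p_i,\,p_i'),\qquad(q_i,\,p_i'+q_i,\,q_i'),\qquad(u_i-q_i',\,v_i,\,z_i),\qquad(0,\,z_i,\,v_i').\tag{1}$$
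List them as $\gamma_1,\dots,\gamma_{4m}$. With independent fair bits $w_{jl}$, the new register is
$$t\leftarrow\frac t{5m},\qquad g_j\leftarrow\frac1{5m}\sum_{l=1}^{4m}w_{jl}\gamma_l\quad(j\in[m]).$$
The *target* $\mathcal Z$ is the set of registers with $v_i'=\beta v_i$ and $u_i\in\{0,t,2t,\dots,\beta^2t\}$ for all $i$.

For fixed noise, this step is linear in the state and action. In each coordinate, the absolute values of the four vectors in (1) sum to at most 5, so the register stays in $[-1,1]^{3m+1}$.

**Definition 3.4 (Folding MDP).** The *Folding MDP* with parameter $m$ and horizon $H\ge3$ starts at a uniformly random $x\in[0,1]$.

- At step 1 the agent chooses $b\in\{0,1\}$, and the state becomes $(x,b)$.
- At step 2 it chooses $(t,u)\in[-1,1]^2$. The state becomes the register $(t;(u,t,1),(0,0,e),0,\dots,0)$, where
$$e=\min\Big\{1,\ \big(u+\tfrac{bt}2-x\big)_++\big(x-u-\tfrac{(b+1)t}2\big)_+\Big\}.$$
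- Steps $3,\dots,H-1$ are folding steps, and the reward is $\mathbb 1(s_H\in\mathcal Z)$.

**Remark 3.5 (Meaning of a register).** With $k$ folding steps left, a register asserts that $u_i\in t\mathbb Z$ and $v_i'=N_kv_i$ for all $i$. The action splits these assertions into simpler ones about $N_{k-1}$, and the noise merges them back into $m$ assertions. Step 2 turns the choice of $b$ into an assertion about an exponentially distant digit of $x$.

**Theorem 3.6 (Separation for networks of any depth).** There is an absolute constant $c>0$ such that the following holds for the Folding MDP with any $m\ge2$ and $H\ge3$. Put $\delta=H2^{-m}+2^{-H}$. Let $f:[0,1]\to\mathbb R$ be computed by an algebraic network of size at most $c2^H$, or by a general network of size at most $c2^{H/2}$.

1. Each transition is a ReLU network, and the reward is one threshold gate applied to a ReLU network. These networks have constant depth, size $O(m^3)$ and rational weights of $O(\log m)$ bits.
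2. For each $b\in\{0,1\}$,
$$\mathbb E_x\big[(f(x)-Q^*(x,b))^2\big]\ge\tfrac14-2\delta .$$
3. $V^*(x)=1$ for all $x$. If $f$ takes values in $[0,1]$, then any policy that chooses $b=1$ with probability $f(x)$ has expected return at most $\frac12+\delta$, however it acts afterwards.

The constant predictor $1/2$ has squared error at most $1/4$, so part 2 is essentially the largest possible error. With $m=\lceil2\log H\rceil$, we have $\delta=O(1/H)$, state dimension $O(\log H)$ and model size $O(\log^3H)$. All folding steps share one network.

### 3.3 Boolean start states

Theorem 3.6 exploits the fine structure of a real input. We now allow only $n$-bit inputs and rational weights. The optimal value is then an ordinary finite function, and we can measure it with Boolean circuits.

**Theorem 3.7 (Characterization).** A language is decided by a uniform family if and only if it belongs to $\mathbf{AMEXP}$. The family can always be chosen to be shallow and to satisfy $Q^*(x,0)\in[0.5,0.51]$ for all $x$.

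**Theorem 3.8 (Separation for general circuits).**

1. There is a shallow uniform family with the following two properties. No polynomial-size circuit family approximates $Q^*(x,1)$ within $1/3$ for all $x$. No such circuit family outputs, for all $x$, an action $b$ with $Q^*(x,b)\ge V^*(x)-1/3$.
2. There is a shallow uniform family with the following property for all large $n$. Each $x\in\{0,1\}^n$ has exactly one action $b$ with $Q^*(x,b)=1$, and no circuit of size $2^{n/3}$ finds this action on more than $51\%$ of the start states.

These constructions use real actions, real noise and one threshold gate. The next result explains why we need all three.

**Proposition 3.9.** Suppose a uniform family decides $L$ and has only binary actions, or only binary noise, or no threshold gates. Then $L\in\mathbf{NEXP}$.

Finding such a family with $L\notin\mathbf P/\mathrm{poly}$ would therefore prove $\mathbf{NEXP}\not\subseteq\mathbf P/\mathrm{poly}$, which to our knowledge is open. All remaining proofs are in Appendix B.

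## 4 Conclusions

In continuous control, a small network for the model does not imply a small network for the optimal value or for a near-optimal policy. This holds at every depth and needs no complexity assumption. The results concern representation only, and do not show that planning with the small model is efficient. Three questions remain.

1. Can Theorem 3.6 hold with a state dimension independent of $H$?
2. Can part 1 of Theorem 3.8 be made exponential? For families that decide a language, Theorem 3.7 makes this equivalent to an exponential circuit lower bound for $\mathbf{AMEXP}$.
3. Which conditions on real actions and sparse rewards guarantee that optimal values have small networks?

## Appendix A. Supplementary Background

Besides Proposition 2.4, we use four published results.

**Proposition A.1 (Milnor, 1964; Khovanskii, 1991; see Gabrielov and Vorobjov, 2004).** The zero set in $\mathbb R^k$ of a polynomial of degree at most 6 in $z_1,\dots,z_k$ has $2^{O(k)}$ connected components. For a polynomial of degree at most 6 in $z_1,\dots,z_k,e^{z_1},\dots,e^{z_k}$, the bound is $2^{O(k^2)}$. Neither bound depends on the coefficients.

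**Proposition A.2 (Expander walks; Cohen and Wigderson, 1989; Impagliazzo and Zuckerman, 1989).** There are an integer $K$ and a polynomial-time map from $KN$ bits to an odd-length list of $N$-bit strings with the following property. For every $S\subseteq\{0,1\}^N$ of density at least $2/3$, a majority of the list lies in $S$ for all but a $2^{-N}$ fraction of inputs.

**Proposition A.3 (Proofs of proximity; Ben-Sasson et al., 2005).** Let $L'\in\mathbf{NP}$ be a language of pairs $(x,\rho)$, and fix $\eta>0$. There is a randomized verifier that is given $x$ and $|\rho|$, has oracle access to $\rho$ and to a proof, and runs in time $\mathrm{poly}(|x|,\log|\rho|)$, such that:

- if $(x,\rho)\in L'$, some proof is accepted with probability one;
- if $\rho$ has relative Hamming distance more than $\eta$ from every $\rho'$ of the same length with $(x,\rho')\in L'$, every proof is accepted with probability at most $0.01$.

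**Proposition A.4 (Round reduction; Babai and Moran, 1988; see Goldreich et al., 2002).** A public-coin interactive proof with $k$ messages, error at most $1/3$ and verifier time $T\ge\max\{n,k\}$ can be converted into a two-message Arthur–Merlin proof with verifier time $T^{O(k)}$.

## Appendix B. Proofs of Main Results

### B.1 Useful results

**Claim B.1.** The product of a bit and a number in $[-2,2]$ has a ReLU network of constant size. There is a ReLU network $\Phi\ge0$ of constant depth and size $O(m^3)$ that vanishes exactly on $\mathcal Z$.

*Proof.* For $w\in\{0,1\}$ and $|z|\le2$, we have $wz=(z+2w-2)_+-(-z+2w-2)_+$. Next, for every integer $J\ge1$,
$$\operatorname{dist}(u,\{0,t,\dots,Jt\})=\sum_{j=0}^J|u-jt|-\sum_{j=1}^J\big|u-(j-\tfrac12)t\big|-\tfrac J2|t| .$$
For $t>0$, both sides vanish at $u=0$ and have the same slopes in $u$. The case $t<0$ follows by symmetry, and $t=0$ is immediate. Take
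$$\Phi=\sum_{i=1}^m\Big(|v_i'-\beta v_i|+\operatorname{dist}(u_i,\{0,t,\dots,\beta^2t\})\Big)$$
and use $|z|=z_++(-z)_+$. ∎

**Lemma B.2 (Level sets).** Let $f:[0,1]\to\mathbb R$ be computed by a general network of size $s\ge1$. For every $\tau$, the set $\{x:f(x)\ge\tau\}$ is a union of $2^{O(s^2)}$ disjoint intervals. For an algebraic network the bound is $2^{O(s)}$.

*Proof.* Specify, for each ReLU and threshold gate, whether its input is nonnegative or negative. There are at most $2^s$ such patterns. Fix one, and introduce a variable for $x$ and for each gate.

With a new variable $y$, the condition $z\ge0$ can be written as $z=y^2$, and $z<0$ as $zy^2=-1$. Use these equations to impose the pattern, $0\le x\le1$ and $f(x)\ge\tau$. Given the pattern, the output of each affine, product, ReLU or threshold gate is a polynomial of degree at most 2 in its inputs. For the other gates, with output $z$ and inputs $z',z''$, use:

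- $zz''=z'$ for a quotient;
- $z^2=z'$ and $z\ge0$ for a square root;
- $z=e^{z'}$ for $\exp$, and $e^z=z'$ for $\ln$.

By induction over the gates, every solution gives each gate its true value at $x$. So the solution set projects onto the set of inputs that have this pattern and satisfy $f(x)\ge\tau$.

There are $O(s)$ variables, and the sum of the squared equations has degree at most 6. Proposition A.1 bounds the number of components, and each component projects onto an interval. Take the union over all patterns and merge intersecting intervals. ∎

Consider the additive subgroup
$$G_k(t)=\{(u,v,v')\in\mathbb R^3:\ u\in t\mathbb Z,\ v'=N_kv\}.$$
A register is *$k$-valid* if every $g_i$ lies in $G_k(t)$. It is *$k$-tight* if in addition $t>0$ and $0\le u_i\le\beta N_kt$ for all $i$.

**Lemma B.3 (Folding).** From a $k$-tight register, some policy is in $\mathcal Z$ after $k$ folding steps with probability one. From a register that is not $k$-valid, every policy is in $\mathcal Z$ after $k$ folding steps with probability at most $k2^{-m}$.

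*Proof.* Every $0$-tight register is in $\mathcal Z$, and every register in $\mathcal Z$ is $0$-valid. It therefore suffices to analyze one step, from level $k+1$ to level $k$. Write $N=N_k$. Dividing $t$ and all $g_j$ by $5m$ affects neither validity nor tightness, so we ignore this factor.

Suppose the register is $(k+1)$-tight. Write $u_i=(d_2N^2+d_1N+d_0)t$ with integers $0\le d_0,d_1<N$ and $0\le d_2\le\beta\le N$. Choose
$$p_i=d_2t,\quad p_i'=Np_i,\quad q_i=d_1t,\quad q_i'=N(p_i'+q_i),\quad z_i=Nv_i .$$
The first four numbers lie in $[0,u_i]$ and $|z_i|\le|v_i'|$, so the action is admissible. All four vectors in (1) lie in $G_k(t)$. Their first coordinates are $d_2t$, $d_1t$, $d_0t$ and $0$. Hence every subset sum of $\gamma_1,\dots,\gamma_{4m}$ lies in $G_k(t)$ and has first coordinate in $[0,3mNt]\subseteq[0,\beta Nt]$. The next register is $k$-tight.

Now suppose the register is not $(k+1)$-valid, and fix any action. If all four vectors in (1) lie in $G_k(t)$, then
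$$p_i,\qquad q_i,\qquad p_i'=Np_i,\qquad q_i'=N(p_i'+q_i),\qquad u_i-q_i'$$
all lie in $t\mathbb Z$, and $v_i'=Nz_i=N^2v_i$. This gives $g_i\in G_{k+1}(t)$. Since that fails for some $i$, some $\gamma_l$ lies outside $G_k(t)$.

Fix $j$ and all bits other than $w_{jl}$. The two possible values of the new $g_j$ differ by $\gamma_l$, so at most one of them lies in $G_k(t)$. The $m$ new vectors use independent bits. Hence the next register is $k$-valid with probability at most $2^{-m}$. A union bound over the steps finishes the proof. ∎

### B.2 Proof of Theorem 3.6

Part 1 follows from Claim B.1 and $\min\{1,z\}=1-(1-z)_+$. A folding step uses $O(m^2)$ products of a bit with a number in $[-2,2]$, and the reward is $\mathbb 1(-\Phi\ge0)$.

Put $n=H-3$, $N=N_n$ and $\chi(x)=\lfloor2Nx\rfloor\bmod2$.

**The optimal values.** If $b=\chi(x)$, choose $t=1/N$ and $u=\lfloor Nx\rfloor/N$ at step 2. Then $e=0$ and the register is $n$-tight. Lemma B.3 gives $Q^*(x,b)=1$, and so $V^*(x)=1$.

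Conversely, suppose the register produced at step 2 is $n$-valid. Then $Nt=1$, $u=j/N$ for an integer $j$, and $e=0$. Hence
$$2j+b\le2Nx\le2j+b+1 .$$
Unless $2Nx$ is an integer, this forces $b=\chi(x)$. By Lemma B.3, for all but finitely many $x$,
$$\big|Q^*(x,b)-\mathbb 1(b=\chi(x))\big|\le H2^{-m}.\tag{2}$$

**Small networks do not correlate with $\chi$.** Let $\bar f$ be $f$ clipped to $[0,1]$. For small enough $c$, Lemma B.2 shows that each set $\{f\ge\tau\}$ is a union of at most $2^{2^n}$ disjoint intervals. The function $2\chi-1$ has period $1/N$ and mean zero, and its integral over any interval is at most $1/(2N)$ in absolute value. We have $\bar f(x)=\int_0^1\mathbb 1(f(x)\ge\tau)\,d\tau$ and $N\ge8^{2^n}$. Therefore
$$\big|\mathbb E[\bar f\,(2\chi-1)]\big|\le\frac{2^{2^n}}{2N}\le\tfrac12\,4^{-2^n}\le2^{-H}.\tag{3}$$

**Part 2.** Put $\chi_b=\mathbb 1(b=\chi)$, so that $2\chi_b-1=\pm(2\chi-1)$. Then
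$$(\bar f-\chi_b)^2=(\bar f-\tfrac12)^2+\tfrac14-(\bar f-\tfrac12)(2\chi_b-1).$$
By (3), its expectation is at least $\frac14-2^{-H}$. By (2), replacing $\chi_b$ with $Q^*(\cdot,b)$ changes the expectation by at most $2H2^{-m}$. Finally, $|f-Q^*|\ge|\bar f-Q^*|$ because $Q^*\in[0,1]$.

**Part 3.** By (2) and (3), the return is at most
$$\mathbb E[f\chi+(1-f)(1-\chi)]+H2^{-m}=\tfrac12+\mathbb E[f(2\chi-1)]+H2^{-m}\le\tfrac12+\delta.\qquad∎$$

### B.3 Proof of Theorem 3.7

The two directions rest on one lemma each.

An *oracle circuit* $C$ is a Boolean circuit with inputs $x$, $b$ and random bits $R$, and with additional oracle gates. An oracle gate has a type $j\in\{1,2,3\}$. It reads an $\ell$-bit address $i$ and returns the bit $y_j[i]$ of a string $y_j\in\{0,1\}^{2^\ell}$. With $y_2$ uniform, define
$$\operatorname{val}(x,b)=\max_{y_1}\ \mathbb E_{y_2}\ \max_{y_3}\ \mathbb P_R\big(C^{y_1,y_2,y_3}(x,b,R)=1\big).$$

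**Lemma B.4 (From oracle circuits to MDPs).** From $C$ one can construct, in polynomial time, an MDP of horizon $\ell+5$ such that
$$\operatorname{val}(x,b)\le Q^*(x,b)\le0.01+0.99\operatorname{val}(x,b).$$
Its transitions are constant-depth ReLU networks with rational weights, and its reward is one threshold gate applied to such a network.

*Proof.* Take $m=\lceil\log(100\ell)\rceil$ and $\beta=4m$.

**Strings as real numbers.** A real number $\alpha$ defines the string
$$Y(\alpha)[i]=\lfloor2\beta^i\alpha\rfloor\bmod2,\qquad0\le i<2^\ell .$$
This bit indicates whether the $(i+1)$-st base-$\beta$ digit of $\alpha$ is at least $\beta/2$. So $Y(\alpha)$ is uniform when $\alpha$ is uniform on $[0,1]$.

In the other direction, encode a string $y$ as $\alpha(y)=\frac12\sum_iy[i]\beta^{-i}\in[0,1]$. Since $\beta$ is even and at least 8,
$$\beta^i\alpha(y)\in\mathbb Z+\tfrac12y[i]+[0,\tfrac14].\tag{4}$$

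**The MDP.** At step 1 the agent chooses $b$. At step 2 it chooses $\alpha_1\in[-1,1]$, and then the noise $\alpha_2$ is drawn uniformly from $[0,1]$. At step 3 it chooses $\alpha_3\in[-1,1]$, and then $R$ is drawn. The state records all of these and $x$.

At step 4 the agent announces a bit for every gate of $C$. For each oracle gate it also announces numbers $u,t_1,\dots,t_\ell,t_0',\dots,t_{\ell-1}'\in[-1,1]$, and we set $t_0=1$. Suppose this gate has type $j$, announced address $i=\sum_{k<\ell}i_k2^k$ and announced output $o$. Put $\kappa_1=\kappa_3=\frac14$ and $\kappa_2=\frac12$. The *direct conditions* are:

- every AND, OR and NOT gate is consistent with its inputs, and the output of $C$ is 1;
- $t_{k+1}=i_kt_k'+(1-i_k)t_k$ for every oracle gate and every $k<\ell$;
- $0\le\alpha_j-u-ot_\ell/2\le\kappa_jt_\ell$ for every oracle gate.

The sum $e\ge0$ of their violations is a constant-depth ReLU network. Indeed, the AND of $d$ bits with sum $\Sigma$ is $(\Sigma-d+1)_+$, their OR is $1-(1-\Sigma)_+$, and Claim B.1 handles the products.

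The next state holds $e$ and, for each oracle gate, the following registers:

- $(1;(0,t_k',t_k),0,\dots,0)$, of *level* $k$, for each $k<\ell$;
- $(t_\ell;(u,0,0),0,\dots,0)$, of level $\ell$.

During the remaining $\ell$ steps, each register of level $k$ is folded $k$ times and then copied. The reward is one if $e+\sum_\sigma\Phi(\sigma)\le0$, where the sum runs over all registers, and zero otherwise.

**Lower bound on $Q^*$.** The agent plays $\alpha_1=\alpha(y_1)$ for an optimal $y_1$. It sets $y_2=Y(\alpha_2)$ and plays $\alpha_3=\alpha(y_3)$ for an optimal $y_3$. It then announces the true gate values. For each oracle gate it takes $t_k'=t_k/N_k$ and defines $t_{k+1}$ by the second direct condition, which gives $t_\ell=\beta^{-i}$. Finally it takes $u=\lfloor\beta^i\alpha_j\rfloor t_\ell$.

The third direct condition holds by (4) for $j\in\{1,3\}$, and by the definition of $Y$ for $j=2$. Every register is tight at its level, since $0\le u/t_\ell\le\beta^i\le N_\ell$. By Lemma B.3, the agent earns reward one whenever $C$ accepts.

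**Upper bound on $Q^*$.** Fix any policy and put $y_j=Y(\alpha_j)$. Almost surely $\alpha_2$ is irrational. Suppose that after step 4 we have $e=0$ and every register is valid at its level. Then, for each oracle gate, $t_k'=t_k/N_k$, so $t_\ell=\beta^{-i}$ and $u\in t_\ell\mathbb Z$. The third direct condition gives
$$\beta^i\alpha_j\in\mathbb Z+\tfrac o2+[0,\kappa_j].$$
Hence $o=y_j[i]$, where for $j=2$ irrationality excludes the right endpoint. By induction over the gates, all announced bits are correct, so $C$ accepts.

Thus, whenever $C$ rejects, either $e>0$ or some register is invalid. The conditional probability of reward is then at most $\ell2^{-m}\le0.01$, by Lemma B.3.

The string $y_2$ is uniform and independent of $y_1$, and $R$ is independent of all three strings. So $C$ accepts with probability at most $\operatorname{val}(x,b)$, which proves the bound. ∎

**Lemma B.5 (From MDPs to interactive proofs).** For every uniform family there is a public-coin protocol with $\mathrm{poly}(n)$ messages and verifier time $2^{\mathrm{poly}(n)}$ whose maximal acceptance probability on $x$ is within $0.02$ of $Q^*(x,1)$.

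*Proof.* Fix $x$ and $b=1$. List the remaining scalar action and noise coordinates chronologically as $\xi_1,\dots,\xi_D$, where $D=\mathrm{poly}(n)$. The reward is a function $F(\xi)$ computed by a piecewise linear network with a description of polynomial length.

An *$M$-form* is an affine function whose coefficients, including the constant, are integers in $[-M,M]$. A function of $\xi_1,\dots,\xi_j$ is *$M$-simple* if its value is determined by the signs (negative, zero or positive) of all $M$-forms in these variables.

**Rounding the reward.** Put $F_D=\lfloor128F\rfloor/128$. Once the pattern of the ReLU and threshold gates is fixed, every gate is an affine function of $\xi$ with rational coefficients of polynomial length. Under every pattern, clear the denominators of the inputs to these gates and of the functions $F-i/128$ for $0\le i\le128$. The results are $M_D$-forms, for an explicit $M_D\ge2$ with $\log M_D=\mathrm{poly}(n)$. Their signs determine the pattern, gate by gate, and then determine $F_D$. So $F_D$ is $M_D$-simple.

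**Eliminating one coordinate.** Suppose $F_j$ is $M_j$-simple with values in $[0,1]$. There are at most $J_j=(2M_j+1)^{D+1}$ forms. For fixed $\xi_1,\dots,\xi_{j-1}$, each form involving $\xi_j$ has one root. These roots include $\pm1$, and $F_j$ is constant between consecutive roots. Let $\Gamma_j$ be the least power of two that is at least $200DJ_j$, and put $M_{j-1}=2\Gamma_jM_j$. We define $F_{j-1}$ in three cases.

- *Binary coordinate.* Take the maximum of the two values for an action, and their average for noise. The result is $2M_j$-simple.
- *Real action.* Take the maximum over $[-1,1]$. It is attained at a root or at the midpoint of two roots. It is determined by the order of the roots and the signs of the forms not involving $\xi_j$. Comparing two roots amounts to evaluating the sign of a $2M_j^2$-form, so the result is $2M_j^2$-simple.
- *Real noise.* Average over the grid $\{0,1/\Gamma_j,\dots,1-1/\Gamma_j\}$. The result is $2\Gamma_jM_j$-simple. At most $2J_j$ closed grid cells contain a root, so this average is within $2J_j/\Gamma_j\le1/(100D)$ of the integral over $[0,1]$.

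In each case $F_{j-1}$ is $M_{j-1}$-simple. Since $\log M_{j-1}=O(D\log M_j)$, we get $\log M_0\le2^{\mathrm{poly}(n)}$.

Under any policy, $\mathbb EF_j\le\mathbb EF_{j-1}+1/(100D)$. Under a policy that always picks a maximizer, $\mathbb EF_j\ge\mathbb EF_{j-1}-1/(100D)$. Hence the number $F_0$ satisfies
$$|F_0-Q^*(x,1)|\le\tfrac1{100}+\tfrac1{128}<0.02 .$$

**The protocol.** In chronological order, the verifier draws each noise coordinate from its grid or as a fair bit, and the prover supplies each action coordinate as a rational number. When the prover picks maximizing roots or midpoints, the common denominator of the coordinates grows by a factor of at most $M_0$ per coordinate. So denominators up to $M_0^D$ suffice, and these have $2^{\mathrm{poly}(n)}$ bits.

The verifier rejects longer or inadmissible messages. Otherwise it accepts with probability $F_D(\xi)$. By backward induction, the maximal acceptance probability is exactly $F_0$. ∎

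We now prove the theorem.

**Only if.** Suppose a uniform family decides $L$. The protocol of Lemma B.5 has acceptance probability at least $0.88$ on $L$ and at most $0.12$ outside $L$. Proposition A.4 reduces it to two messages in time $2^{\mathrm{poly}(n)}$. So $L\in\mathbf{AMEXP}$.

**If.** Let $L\in\mathbf{AMEXP}$, with $N$ and $S_x$ as in Definition 2.3. By padding, we may assume $N\ge16$. Let $L'$ consist of the pairs $(x,\rho)$ with $|\rho|=KN$ for which a majority of the list generated from $\rho$ by Proposition A.2 lies in $S_x$. Then $L'\in\mathbf{NP}$. The set $W_x=\{\rho:(x,\rho)\in L'\}$ has density at least $1-2^{-N}$ if $x\in L$, and at most $2^{-N}$ otherwise.

Choose $\eta\in(0,\frac12)$ with binary entropy at most $1/(2K)$. A Hamming ball of relative radius $\eta$ in $\{0,1\}^{KN}$ then has at most $2^{N/2}$ points. So for $x\notin L$, at most a $2^{-N/2}$ fraction of strings lies within relative distance $\eta$ of $W_x$.

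Define an oracle circuit $C$ as follows. If $b=0$, it outputs a fair bit. If $b=1$, it runs the verifier of Proposition A.3 for $L'$, reading $\rho$ from a prefix of $y_2$ and the proof from a prefix of $y_3$. This verifier runs in time $\mathrm{poly}(n)$, so $C$ can be constructed in time $\mathrm{poly}(n)$. We have $\operatorname{val}(x,0)=\frac12$, and
$$x\in L\ \Rightarrow\ \operatorname{val}(x,1)\ge1-2^{-N},\qquad x\notin L\ \Rightarrow\ \operatorname{val}(x,1)\le2^{-N/2}+0.01\le0.02 .$$
Lemma B.4 gives a shallow uniform family that decides $L$ and has $Q^*(x,0)\in[0.5,0.51]$. ∎

### B.4 Proof of Theorem 3.8

**Part 1.** By Proposition 2.4, choose $L\in\mathbf{AMEXP}\setminus\mathbf P/\mathrm{poly}$, and take the family given by Theorem 3.7. An approximation of $Q^*(x,1)$ within $1/3$ exceeds $1/2$ exactly when $x\in L$. Moreover, the two first actions differ in value by at least $0.39$, and the better one is $\mathbb 1(x\in L)$. A polynomial-size circuit family of either kind would therefore decide $L$.

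**Part 2.** Say that a circuit *fits* a function $T:\{0,1\}^n\to\{0,1\}$ if it has size at most $2^{n/3}$ and agrees with $T$ on more than $51\%$ of inputs. There are $2^{O(2^{2n/3})}$ circuits of this size. By Hoeffding's inequality, each fits a random $T$ with probability $e^{-\Omega(2^n)}$. So for large $n$ there is a function that no circuit fits. Let $T_n$ be the lexicographically first such function.

Read a prefix of $y_1$ as a truth table $T$. Read a prefix of $y_2$ as a circuit $E$ and a truth table $T'$, and a prefix of $y_3$ as a circuit $E'$. Both circuits have size at most $2^{n/3}$, and malformed descriptions denote a fixed small circuit. Consider the predicate
$$T(x)=b,\qquad E\text{ does not fit }T,\qquad\text{and}\qquad\big(T'\ge T\ \text{ or }\ E'\text{ fits }T'\big).$$
Under the quantifiers $\exists T\,\forall(E,T')\,\exists E'$, the last two conditions say exactly that $T=T_n$. So the quantified statement holds if and only if $b=T_n(x)$.

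A one-tape Turing machine evaluates the predicate in time $2^{O(n)}$. Let the rest of $y_3$ hold its computation tableau. As in the Cook–Levin theorem, the tableau is correct and accepting exactly when $2^{O(n)}$ local constraints hold. Each constraint involves $O(1)$ bits of $(x,b,y_1,y_2,y_3)$ and can be computed from its index in time $\mathrm{poly}(n)$.

Let $C$ check one random constraint, choosing each with positive probability. Then $\operatorname{val}(x,b)=1$ if and only if $b=T_n(x)$. By Lemma B.4, $Q^*(x,b)=1$ if and only if $\operatorname{val}(x,b)=1$. The unique action of value one is therefore $T_n(x)$, and no circuit fits $T_n$. ∎

### B.5 Proof of Proposition 3.9

We use the notation of Lemma B.5.

**Binary noise.** The protocol of Lemma B.5 now uses only $\mathrm{poly}(n)$ random bits. A complete strategy for the prover therefore has size $2^{\mathrm{poly}(n)}$. A nondeterministic exponential-time machine can guess it, compute its acceptance probability, and accept if this exceeds $1/2$.

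**Binary actions.** Round each real noise coordinate down to a multiple of $\varepsilon=2^{-B}$. Fix the binary coordinates and an $M_D$-form that involves some real coordinate. Rounding moves this form by at most $DM_D\varepsilon$. One of its real coordinates has a nonzero integer coefficient, so its sign changes with probability at most $2DM_D\varepsilon$.

Take a union bound over the $2^DJ_D$ choices, with $B=\mathrm{poly}(n)$ large enough. With probability at least $0.99$, rounding preserves $F_D$ for all settings of the binary coordinates at once. In the rounded game, the discarded digits only provide the agent with independent randomness. Its value is thus that of a finite game tree of size $2^{\mathrm{poly}(n)}$, and lies within $0.02$ of $Q^*(x,1)$. This tree can be evaluated in exponential time.

**No threshold gates.** The function $F$ is now Lipschitz with constant $2^{\mathrm{poly}(n)}$. Restricting every real coordinate to a grid of mesh $2^{-\mathrm{poly}(n)}$ changes the value by at most $0.01$. The resulting game tree can again be evaluated in exponential time. ∎
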